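# A Short Proof of the Compute-Forward Multiple Access Rates for Two-User Gaussian MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-forward multiple access (CFMA), the receiver obtains the users' messages from integer combinations of their lattice codewords. Zhang, Evans and Zhu derived achievable rates for the CFMA serial coding scheme (SCS) on a two-user real Gaussian multiple-input multiple-output (MIMO) channel with fixed, known channel matrices. This paper gives a short, self-contained proof of their theorem, including the construction of the lattices. We keep the scheme's Voronoi shaping, shared dithers, linear equalization and successive lattice decoding. Power is averaged over the block and the dithers, and the prescribed second moments are approached from below. One counting bound controls both shaping and decoding. A relative entropy inequality then reduces the error analysis to the case of Gaussian inputs. The sum capacity condition for CFMA-SCS follows as a corollary.

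## I. Introduction

A wireless receiver observes a superposition of the transmitted signals. Compute-and-forward [2] uses lattice codes to turn this superposition into a decodable integer combination of codewords. On a multiple access channel (MAC), sufficiently many independent combinations determine every message. This is the principle of CFMA [3].

Zhang, Evans and Zhu [1] studied CFMA for two users with multiple antennas. Their main result [1, Theorem 1] gives the rates of CFMA-SCS, in which each user spreads one lattice codeword over all its antennas. The analysis is delicate because the effective noise is colored, is not Gaussian, and depends on the lattices. In this paper, a single change of measure removes the last two difficulties. The first then amounts to computing a determinant.

### A. Related work

The proof in [1], like those in its conference version [4] and its fading counterpart [5], follows [6], [7]. It invokes the existence of covering-good lattices, a pointwise Gaussian bound on the dither density, and Loeliger's averaging theorem [8]. It then optimizes three equalization matrices explicitly.

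The closest simplification is due to Ordentlich and Erez [9], who obtain a whole lattice chain from one random linear code and dispense with covering goodness. They prove quantization goodness, coding goodness, and a norm concentration theorem for mixtures of dithers and noise. Their decoding threshold depends on the noise power, so a direct application gives the trace of the noise covariance where [1] needs its determinant. Other approaches change the scheme, using lattice Gaussian shaping [10] or typicality coding with discretization [11].

The ingredients of our proof have the following origins.

- The layered random lattice is of the kind used in classical proofs of the Minkowski–Hlawka theorem [12], [13].
- The use of Jensen's inequality to get quantization goodness from a first moment is due to Ordentlich [14].
- Zamir and Feder [15] related the second moment of a lattice to the divergence of its dither from a Gaussian.
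- The interpretation of successive computation as successive linear estimation appears in [3], [16].

What we need from these works is proved below. Beyond that we use only textbook facts, such as Stirling's formula, the data processing inequality and the Gaussian maximum entropy bound [17].

### B. Paper contributions

Our contribution is a simpler proof of the rates in [1], under the conventions of Definition 2.

- We apply the change of measure to the joint law of the lattices and the signals. Decoding is therefore analyzed only for Gaussian noise that is independent of the lattices. Neither a pointwise density bound nor a concentration theorem for dithers is needed.
- We generate all lattices from one random vector and use one counting bound for both shaping and decoding. No covering-good lattices, finite fields or lattice existence theorems are needed.
- We read both rate expressions from one quadratic form, without computing any equalizer.

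## II. System Model

Two users with $t$ antennas each transmit to a receiver with $r$ antennas. The matrices $\mathbf H_1,\mathbf H_2\in\mathbb R^{r\times t}$ are fixed and known to all terminals. For block length $n$, put $N=tn$ and write $\bar{\mathbf A}=\mathbf I_n\otimes\mathbf A$ for any matrix $\mathbf A$. Stacking the $n$ channel uses gives

$$\mathbf y=\bar{\mathbf H}_1\mathbf x_1+\bar{\mathbf H}_2\mathbf x_2+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_{rn}).$$

User $l$ has a precoder $\mathbf B_l\in\mathbb R^{t\times t}$, possibly singular, such that $\mathbf K_l=\mathbf B_l\mathbf B_l^T$ has trace at most $P$. Its symbols $\mathbf x_{l,s}\in\mathbb R^t$ must satisfy

$$\frac1n\sum_{s=1}^n\mathbb E[\mathbf x_{l,s}\mathbf x_{l,s}^T]\preceq\mathbf K_l. \tag{1}$$

Logarithms are natural, $|\mathbf A|$ is the determinant of $\mathbf A$, and $x^+=\max\{x,0\}$.

## III. The CFMA Serial Coding Scheme

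### A. Transmission scheme

For a lattice $\Lambda\subset\mathbb R^N$, let $\mathcal V$ be its Voronoi region, with ties broken so that each coset meets $\mathcal V$ once. The point where $\mathbf x+\Lambda$ meets $\mathcal V$ is $[\mathbf x]\bmod\Lambda$. The second moment $\sigma^2(\Lambda)$ is the average of $\|\mathbf x\|^2/N$ over $\mathcal V$.

User $l$ has lattices $\Lambda_l^C\subseteq\Lambda_l^F$, the codebook $\Lambda_l^F\cap\mathcal V_l^C$, and a real scaling parameter $\beta_l\ne0$. The dithers $\mathbf d_l$ are independent, uniform on $\mathcal V_l^C$, and known to the receiver. (The dither of [1] is $\mathbf d_l/\beta_l$.) The codeword $\mathbf t_l$ is sent as

$$\mathbf x_l=\bar{\mathbf B}_l\mathbf c_l,\qquad \mathbf c_l=\beta_l^{-1}\big([\mathbf t_l+\mathbf d_l]\bmod\Lambda_l^C\big).$$

Translation modulo a lattice preserves the uniform distribution. Thus, for every message pair, $\mathbf c_1,\mathbf c_2,\mathbf z$ are independent and $\mathbf c_l$ is uniform on $\mathcal V_l^C/\beta_l$.

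Put $\tilde{\mathbf t}_l=\beta_l\mathbf c_l-\mathbf d_l$, which lies in $\mathbf t_l+\Lambda_l^C$. If $\Lambda_l^F=\Lambda_l^C$, the only codeword is $\mathbf 0$, and then $\tilde{\mathbf t}_l=\mathbf 0$.

Fix linearly independent $\mathbf a,\mathbf b\in\mathbb Z^2$. With $\tilde a_l=a_l\beta_l$ and $\tilde b_l=b_l\beta_l$, define

$$\boldsymbol\lambda_1=\sum_l a_l\tilde{\mathbf t}_l,\quad \boldsymbol\lambda_2=\sum_l b_l\tilde{\mathbf t}_l,\quad \mathbf u_1=\sum_l\tilde a_l\mathbf c_l,\quad \mathbf u_2=\sum_l\tilde b_l\mathbf c_l.$$

The receiver has equalizers $\mathbf W,\mathbf F\in\mathbb R^{t\times r}$ and $\mathbf L\in\mathbb R^{t\times t}$. It first decodes $\boldsymbol\lambda_1$ from

$$\bar{\mathbf W}\mathbf y-\sum_l a_l\mathbf d_l=\boldsymbol\lambda_1+\mathbf e_1,\qquad \mathbf e_1:=\bar{\mathbf W}\mathbf y-\mathbf u_1. \tag{2}$$

It then knows $\mathbf u_1=\boldsymbol\lambda_1+\sum_l a_l\mathbf d_l$, and decodes $\boldsymbol\lambda_2$ from

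$$\bar{\mathbf F}\mathbf y+\bar{\mathbf L}\mathbf u_1-\sum_l b_l\mathbf d_l=\boldsymbol\lambda_2+\mathbf e_2,\qquad \mathbf e_2:=\bar{\mathbf F}\mathbf y+\bar{\mathbf L}\mathbf u_1-\mathbf u_2. \tag{3}$$

Finally, it solves for $\tilde{\mathbf t}_1,\tilde{\mathbf t}_2$ and outputs $\mathbf t_l=[\tilde{\mathbf t}_l]\bmod\Lambda_l^C$. Both stages use the following decoder.

**Definition 1 (Ambiguity lattice decoder [8]).** Given a lattice $\Lambda$, a region $\mathcal E$ and an input $\mathbf w$, the decoder returns $\boldsymbol\lambda$ if it is the only point of $\Lambda$ with $\mathbf w-\boldsymbol\lambda\in\mathcal E$. If there is no such unique point, it declares an error.

Let
$$m(\mathbf e;\Lambda,\mathcal E)=\#\{\boldsymbol\lambda\in\Lambda\setminus\{\mathbf 0\}:\mathbf e+\boldsymbol\lambda\in\mathcal E\}.$$
A lattice point perturbed by $\mathbf e$ is decoded correctly when $\mathbf e\in\mathcal E$ and $m(\mathbf e;\Lambda,\mathcal E)=0$.

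**Definition 2 (Achievability).** A pair $(R_1,R_2)$ is achievable with CFMA-SCS if, for every $\epsilon>0$ and all large $n$, there are lattices and decoders as above such that:

1. The rate of user $l$ is at least $R_l-\epsilon$.
2. For every message pair, both combinations are decoded correctly with probability at least $1-\epsilon$ over the noise and the dithers.
3. The matrices $\mathbf S_l=\frac1n\sum_s\mathbb E[\mathbf c_{l,s}\mathbf c_{l,s}^T]$ satisfy $(1-\epsilon)\mathbf I_t\preceq\mathbf S_l\preceq\mathbf I_t$.

The last condition implies (1). It also gives $(1-\epsilon)\beta_l^2\le\sigma^2(\Lambda_l^C)\le\beta_l^2$. The nominal values $\mathbf K_l$ and $\beta_l^2$ of [1] are thus attained in the limit, as is usual for lattice chains (compare [9, Theorem 2]).

### B. Lattice construction

Let $\omega_N$ be the volume of the ball of radius $\sqrt N$ in $\mathbb R^N$. Stirling's formula gives

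$$\log\omega_N=\tfrac N2\log(2\pi e)+o(N). \tag{4}$$

For a positive definite $t\times t$ matrix $\boldsymbol\Sigma$, the ellipsoid
$$\mathcal E(\boldsymbol\Sigma)=\{\mathbf x\in\mathbb R^N:\mathbf x^T\bar{\boldsymbol\Sigma}^{-1}\mathbf x\le N\}$$
has volume $|\boldsymbol\Sigma|^{n/2}\omega_N$. Its radius is $O(\sqrt N)$, so it lies in $[-N/4,N/4]^N$ for large $N$.

Fix $v_0>0$, let $N\ge2$, and put $\delta=v_0^{N/2}\omega_N/N^{N-1}$. Draw $\boldsymbol\theta$ uniformly from $[0,N)^{N-1}$. For $v\ge v_0$, let $q(v)$ be the largest power of two not exceeding $(v/v_0)^{N/2}$, and define

$$\Lambda(v)=\big(N\mathbb Z^{N-1}\times\{0\}\big)+\mathbb Z\,q(v)(\boldsymbol\theta,\delta).$$

If $v\le v'$, then $q(v)$ divides $q(v')$, so $\Lambda(v')\subseteq\Lambda(v)$. The cell volume $V(v)=q(v)\delta N^{N-1}$ is deterministic and satisfies

$$\tfrac12v^{N/2}\omega_N<V(v)\le v^{N/2}\omega_N. \tag{5}$$

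**Lemma 1.** Fix $v\ge v_0$.

(a) For every ellipsoid $\mathcal E\subseteq[-N/4,N/4]^N$ and every $\mathbf x\in\mathcal E$,
$$\mathbb E\,m(\mathbf x;\Lambda(v),\mathcal E)\le\frac{\operatorname{Vol}(\mathcal E)}{V(v)}+2^{1-N}.$$

(b) $\limsup_{n\to\infty}\mathbb E\,\sigma^2(\Lambda(v))\le v$.

*Proof.* (a) The lattice consists of layers at heights $i\tau$, where $i\in\mathbb Z$ and $\tau=V(v)/N^{N-1}$. Layer $0$ contributes nothing, because each of its nonzero points has a coordinate of magnitude at least $N$.

For $i\ne0$, layer $i$ is a copy of $N\mathbb Z^{N-1}$ shifted by $iq(v)\boldsymbol\theta$, and this shift is uniform modulo $N$. Its expected contribution is therefore $A(x_N+i\tau)/N^{N-1}$, where $A(\xi)$ is the $(N-1)$-dimensional volume of the section of $\mathcal E$ at height $\xi$.

Each level set $\{A>\alpha\}$ is an interval, and an interval of length $\ell$ contains at most $\ell/\tau+1$ of the points $x_N+i\tau$. Integrating over $0\le\alpha\le\max A$ gives
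$$\sum_i A(x_N+i\tau)\le\frac{\operatorname{Vol}(\mathcal E)}{\tau}+\max A.$$
Since $\max A\le(N/2)^{N-1}$, part (a) follows.

(b) Fix $w>v$ and take $N$ large. Let $\mathcal B=\mathcal E(w\mathbf I_t)$ and $k=\operatorname{Vol}(\mathcal B)/V(v)\ge(w/v)^{N/2}$. A coset of $\Lambda(v)$ meets the ball $\mathcal B$ exactly when its representative in the Voronoi region $\mathcal V$ lies in $\mathcal B$. The coset of $\mathbf x\in\mathcal B$ has $1+m(\mathbf x;\Lambda(v),\mathcal B)$ points in $\mathcal B$. Counting each coset once,
$$\operatorname{Vol}(\mathcal V\cap\mathcal B)=\int_{\mathcal B}\frac{d\mathbf x}{1+m(\mathbf x;\Lambda(v),\mathcal B)}.$$
Jensen's inequality and part (a) give
$$\frac{\mathbb E\operatorname{Vol}(\mathcal V\cap\mathcal B)}{V(v)}\ge\frac{k}{k+2}\ge1-2(v/w)^{N/2}.$$

By (4) and (5), $\tau\to0$. Rounding first to a layer and then within that layer shows that every $\mathbf x\in\mathcal V$ has $\|\mathbf x\|^2\le(\tau^2+(N-1)N^2)/4\le N^3$. Hence
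$$\mathbb E\,\sigma^2(\Lambda(v))\le w+2N^2(v/w)^{N/2}.$$
Let $n\to\infty$ and then $w\downarrow v$. ∎

### C. Achievable rates

Put $\Delta=\tilde a_1\tilde b_2-\tilde a_2\tilde b_1$, which is nonzero, and $\mathbf G_l=\mathbf H_l\mathbf B_l$. Define

$$\begin{aligned}
C_d&=|\mathbf I_r+\mathbf H_1\mathbf K_1\mathbf H_1^T+\mathbf H_2\mathbf K_2\mathbf H_2^T|,\\
\mathbf M&=(\tilde a_1^2+\tilde a_2^2)\mathbf I_t+(\tilde a_1\mathbf G_2-\tilde a_2\mathbf G_1)^T(\tilde a_1\mathbf G_2-\tilde a_2\mathbf G_1).
\end{aligned}$$

**Theorem 1.** Consider the channel of Section II with any precoders $\mathbf B_1,\mathbf B_2$, any nonzero $\beta_1,\beta_2\in\mathbb R$, and any linearly independent $\mathbf a,\mathbf b\in\mathbb Z^2$. Let

$$r_l(\mathbf a,\boldsymbol\beta)=\frac12\log\frac{\beta_l^{2t}C_d}{|\mathbf M|},\qquad r_l(\mathbf b|\mathbf a,\boldsymbol\beta)=\frac12\log\frac{\beta_l^{2t}|\mathbf M|}{\Delta^{2t}},$$

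$$R_l=\begin{cases}r_l(\mathbf a,\boldsymbol\beta),&b_l=0,\\ r_l(\mathbf b|\mathbf a,\boldsymbol\beta),&a_l=0,\\ \min\{r_l(\mathbf a,\boldsymbol\beta),\,r_l(\mathbf b|\mathbf a,\boldsymbol\beta)\},&\text{otherwise.}\end{cases}$$

Then $(R_1^+,R_2^+)$ is achievable with CFMA-SCS in the sense of Definition 2. In particular, $(R_1,R_2)$ is achievable when the four rates $r_l$ are nonnegative, which is [1, Theorem 1].

*Proof.*

**Step 1: The equalizers.** Consider one channel use with Gaussian input $\mathbf c=(\mathbf c_1,\mathbf c_2)\sim\mathcal N(\mathbf 0,\mathbf I_{2t})$. The output is $\mathbf y=\mathbf G\mathbf c+\mathbf z$, where $\mathbf G=[\mathbf G_1\ \mathbf G_2]$. Gaussian conditional means are linear, so we can define the equalizers by
$$\mathbf W\mathbf y=\mathbb E[\mathbf u_1|\mathbf y],\qquad \mathbf F\mathbf y+\mathbf L\mathbf u_1=\mathbb E[\mathbf u_2|\mathbf y,\mathbf u_1].$$
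In this model, $\mathbf e_1$ and $\mathbf e_2$ have covariances $\boldsymbol\Sigma_1=\operatorname{Cov}(\mathbf u_1|\mathbf y)$ and $\boldsymbol\Sigma_2=\operatorname{Cov}(\mathbf u_2|\mathbf y,\mathbf u_1)$.

The density of $(\mathbf c,\mathbf y)$ is proportional to $e^{-\Phi/2}$, where
$$\Phi=\|\mathbf c\|^2+\|\mathbf y-\mathbf G\mathbf c\|^2.$$
Thus $\operatorname{Cov}(\mathbf c|\mathbf y)=(\mathbf I_{2t}+\mathbf G^T\mathbf G)^{-1}$, whose determinant is $|\mathbf I_r+\mathbf G\mathbf G^T|^{-1}=1/C_d$. The map $\mathbf c\mapsto(\mathbf u_1,\mathbf u_2)$ has determinant $\Delta^t$, so the Schur complement formula gives

$$|\boldsymbol\Sigma_1||\boldsymbol\Sigma_2|=\Delta^{2t}/C_d. \tag{6}$$

Now substitute $\mathbf c_1=(\tilde b_2\mathbf u_1-\tilde a_2\mathbf u_2)/\Delta$ and $\mathbf c_2=(\tilde a_1\mathbf u_2-\tilde b_1\mathbf u_1)/\Delta$ into $\Phi$. The part that is quadratic in $\mathbf u_2$ is $\mathbf u_2^T\mathbf M\mathbf u_2/\Delta^2$. Hence $\boldsymbol\Sigma_2=\Delta^2\mathbf M^{-1}$, and (6) yields

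$$|\boldsymbol\Sigma_1|=|\mathbf M|/C_d,\qquad|\boldsymbol\Sigma_2|=\Delta^{2t}/|\mathbf M|. \tag{7}$$

Put $\nu_j=|\boldsymbol\Sigma_j|^{1/t}$. Let $\mu_l$ be the largest $\nu_j$ among the combinations $j$ in which user $l$ has a nonzero coefficient. By (7),

$$R_l=\frac t2\log\frac{\beta_l^2}{\mu_l}. \tag{8}$$

**Step 2: The lattices.** Fix $\rho\in(0,1)$ and take $v_0=\min\{\nu_1,\nu_2,\rho\beta_1^2,\rho\beta_2^2\}$. Give user $l$ the lattices
$$\Lambda_l^C=\Lambda(\rho\beta_l^2),\qquad \Lambda_l^F=\Lambda\big(\min\{\mu_l/\rho^2,\ \rho\beta_l^2\}\big).$$
The codebook size is the ratio of their cell volumes. By (5) and (8), the rate tends to $(R_l+\frac{3t}2\log\rho)^+$.

Decoder $j$ uses $\Lambda_j=\Lambda(\nu_j/\rho^2)$ and $\mathcal E_j=\mathcal E(\boldsymbol\Sigma_j/\rho)$. If user $l$ appears in combination $j$, then $\mu_l\ge\nu_j$. So either $\Lambda_l^F\subseteq\Lambda_j$, or $\Lambda_l^F=\Lambda_l^C$ and $\tilde{\mathbf t}_l=\mathbf 0$. It follows that $\boldsymbol\lambda_j\in\Lambda_j$.

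Both stages therefore succeed outside the event
$$\mathcal F=\bigcup_{j=1,2}\big\{\mathbf e_j\notin\mathcal E_j\ \text{ or }\ m(\mathbf e_j;\Lambda_j,\mathcal E_j)\ge1\big\}.$$
Here $\mathbf e_1,\mathbf e_2$ are the fixed linear functions of $(\mathbf c_1,\mathbf c_2,\mathbf z)$ defined in (2) and (3), with the true $\mathbf u_1$. So $\mathcal F$ is a set of tuples $(\boldsymbol\theta,\mathbf c_1,\mathbf c_2,\mathbf z)$.

**Step 3: Gaussian inputs.** Let $\mathsf P$ be the actual law of this tuple, which is the same for every message pair. Let $\mathsf Q$ be the law under which the four components are independent, $\boldsymbol\theta$ and $\mathbf z$ keep their distributions, and $\mathbf c_l\sim\mathcal N(\mathbf 0,\rho\mathbf I_N)$.

Under $\mathsf Q$, the vector $\mathbf e_j$ is centered Gaussian and independent of $\boldsymbol\theta$. Its covariance is at most $\bar{\boldsymbol\Sigma}_j$, because $\rho<1$. The Chernoff bound with parameter $(1-\rho)/2$ gives
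$$\mathsf Q(\mathbf e_j\notin\mathcal E_j)\le\Pr(\chi_N^2>N/\rho)\le\big(\rho^{-1}e^{1-1/\rho}\big)^{N/2}.$$
Conditioning on $\mathbf e_j$ and using Lemma 1(a) and (5), we get for large $N$
$$\mathsf Q\big(\mathbf e_j\in\mathcal E_j,\ m(\mathbf e_j;\Lambda_j,\mathcal E_j)\ge1\big)\le2\rho^{N/2}+2^{1-N}.$$
Both bounds decay exponentially. Thus there is $\kappa>0$ with $\mathsf Q(\mathcal F)\le e^{-\kappa N}$ for all large $N$.

**Step 4: Change of measure.** Under $\mathsf P$ and given $\boldsymbol\theta$, the vector $\mathbf c_l$ is uniform on $\mathcal V_l^C/\beta_l$. By (4) and (5), its differential entropy is the deterministic number

$$h_l=\tfrac N2\log(2\pi e\rho)+o(N). \tag{9}$$

Its relative entropy from $\mathcal N(\mathbf 0,\rho\mathbf I_N)$ is

$$D_l(\boldsymbol\theta)=-h_l+\frac N2\log(2\pi\rho)+\frac{N\sigma^2(\Lambda_l^C)}{2\rho\beta_l^2}=\frac N2\left(\frac{\sigma^2(\Lambda_l^C)}{\rho\beta_l^2}-1\right)+o(N). \tag{10}$$

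Since $D_l\ge0$, Lemma 1(b) gives $\mathbb E D_l=o(N)$. The vectors $\mathbf c_1,\mathbf c_2,\mathbf z$ are independent given $\boldsymbol\theta$, so $D(\mathsf P\|\mathsf Q)=\mathbb E[D_1+D_2]=o(N)$.

The data processing inequality, applied to the indicator of $\mathcal F$, gives
$$D(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal F)\log\frac1{\mathsf Q(\mathcal F)}-\log2\ge\kappa N\,\mathsf P(\mathcal F)-\log 2.$$
Hence $\mathsf P(\mathcal F)\to0$.

**Step 5: Fixing the code.** For each $n$, choose a value of $\boldsymbol\theta$ at which

$$\mathsf P(\mathcal F\mid\boldsymbol\theta)+D_1(\boldsymbol\theta)/N+D_2(\boldsymbol\theta)/N \tag{11}$$

is at most its mean. The three terms are nonnegative, so each tends to zero. In particular, the error probability vanishes.

It remains to check the input covariances. By (10),
$$\operatorname{tr}\mathbf S_l=t\sigma^2(\Lambda_l^C)/\beta_l^2\to t\rho.$$
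Subadditivity of entropy, the Gaussian maximum entropy bound and concavity of $\log\det$ give $h_l\le\frac n2\log|2\pi e\,\mathbf S_l|$. By (9), $\liminf|\mathbf S_l|\ge\rho^t$.

The eigenvalues of any limit point of the bounded sequence $\mathbf S_l$ thus have arithmetic mean $\rho$ and geometric mean at least $\rho$. They must all equal $\rho$, so $\mathbf S_l\to\rho\mathbf I_t$. Given $\epsilon>0$, taking $\rho$ close enough to $1$ satisfies all three conditions of Definition 2. ∎

**Remark 1.** The description of CFMA-SCS in [1] asks for good coarse and fine lattices. Our proof does not assume these properties, but the construction supplies them in the following sense.

The selected coarse lattices satisfy $\sigma^2(\Lambda_l^C)/\operatorname{Vol}(\mathcal V_l^C)^{2/N}\to1/(2\pi e)$ by (4), (5) and Step 5. They are therefore good for quantization.

For a fine lattice $\Lambda(v)$, put $\alpha=1-N^{-1/3}$ and consider white Gaussian noise of variance $\alpha^2v$. Apply Chebyshev's inequality and Lemma 1(a) to the ball $\mathcal E(\alpha v\mathbf I_t)$. The mean error probability of nearest-point decoding is then at most $2N^{-1/3}+2\alpha^{N/2}+2^{1-N}\to0$. Add this error probability to (11) for both users. Since Voronoi regions are convex, the selected fine lattices also have vanishing error at every fixed noise variance below $v$, that is, up to the Poltyrev limit. No error exponent is claimed or needed.

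**Remark 2.** Constraint (1) can be imposed at each time separately. Let all terminals apply a shared, uniformly random cyclic shift to the time index. This leaves the error probability unchanged and makes every symbol covariance equal to $\mathbf B_l\mathbf S_l\mathbf B_l^T\preceq\mathbf K_l$.

### D. Sum capacity achievability

The sum capacity is the maximum of $\frac12\log C_d$ over covariance matrices of trace at most $P$ [18]. Theorem 1 gives the condition of [1, Theorem 2] directly.

**Corollary 1.** Suppose that $\mathbf K_l=\mathbf B_l\mathbf B_l^T$, $l=1,2$, attain this maximum, and that some $\gamma>0$ satisfies
$$\big|(\gamma^2+1)\mathbf I_t+(\gamma\mathbf G_2-\mathbf G_1)^T(\gamma\mathbf G_2-\mathbf G_1)\big|\le\gamma^t\sqrt{C_d}.$$
Then CFMA-SCS achieves the sum capacity with $\beta_1/\beta_2=\gamma$, $\mathbf a=(1,1)$, and $\mathbf b=(1,0)$ or $(0,1)$.

*Proof.* Here $\Delta^2=\beta_1^2\beta_2^2$, and the hypothesis reads $|\mathbf M|^2\le\Delta^{2t}C_d$. By (7), this means $\nu_1\le\nu_2$. One user appears only in the first combination and the other appears in both, so $\mu_1\mu_2=\nu_1\nu_2$. By (6) and (8),
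$$R_1^++R_2^+\ge R_1+R_2=\frac12\log\frac{\Delta^{2t}}{|\boldsymbol\Sigma_1||\boldsymbol\Sigma_2|}=\frac12\log C_d.\qquad∎$$

## IV. Conclusion

We have derived the CFMA-SCS rates of the two-user Gaussian MIMO MAC from one lattice counting bound and a Gaussian calculation. With Gaussian inputs, the failure event has exponentially small probability. The actual inputs differ from Gaussian ones by a relative entropy that is sublinear in the block length, so their error probability also vanishes. This comparison gives no error exponent, and the rate theorem does not require one.
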